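# Beyond the Smoothed Influence Function: Exact Sup-Norm Constants for Robust Hölder Regression with Symmetric Errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this work, we determine the asymptotic minimax sup-norm error of nonparametric regression, with its exact constant, when a vanishing proportion of the sample consists of outliers. The clean data are independent. Their errors are symmetric, with an unknown law close to one of finite Fisher information. The Hölder class and a bound on the contamination are known, and the error is measured at a fixed confidence level on a cube interior to the design. Under Huber's contamination, the answer is the largest of three values of one modulus. Under adversarial replacement, it is a single value of that modulus. Below a sharp threshold, Huber's contamination costs nothing. If the error law is locally constant with unbounded score, as in the homoscedastic Gaussian case with flat design, no estimator described by one smoothed influence function at a bandwidth of optimal order achieves this at a fixed positive fraction of the threshold.

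**Keywords** *robustness, influence function, M-estimator, nonparametric regression, contamination, exact minimax constant, confidence band.*

**JEL Classification** C13, C14

## 1 Introduction

Since Hampel (see [12]), the sensitivity of an estimator to outliers has been read from its influence function. Tamine (see [20]) carried this idea over to kernel estimators. He defined a smoothed influence function and proved, for a symmetric conditional law, that it is bounded for the kernel M, L and R estimators of the regression, which are also asymptotically normal. Bianco and Boente (see [3]) have recently computed empirical influence functions for local linear M-smoothers. Such results describe the effect of one outlier at one point. They leave open how many outliers can be tolerated, what happens to the whole curve, and whether these estimators are the best possible.

Later work has addressed these questions at the level of rates. For integrated losses, see Du et al. [6], Gao [10], and Li and Neykov [16]. For the uniform loss, Zhao and Wan (see [21]) found the optimal rate up to logarithmic factors for Lipschitz functions with adversarial responses, and Moradi et al. (see [18]) gave bounds for a second order Sobolev class. In pointwise density estimation, Liu and Gao (see [17]) found the contamination rate $\varepsilon^{\beta/(\beta+1)}$.

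Without outliers, even the constant is known. It was obtained for the uniform loss and Gaussian errors by Korostelev (see [15]), related to optimal recovery by Donoho (see [5]), and extended to random designs by Bertin and by Gaïffas (see [2], [9]). To our knowledge, no such constant was available for contaminated samples.

We obtain it for every smoothness $\beta>0$, every number $d$ of regressors and every contamination level $\varepsilon_n\to0$. Put
$$\sigma_n^2=\frac{2d}{2\beta+d}\,\frac{\log n}{n}.$$
Under the assumptions of section 2, and with the modulus $\omega$ defined there, the minimax uniform error under Huber's contamination is equivalent to
$$\max\{\omega(\sigma_n,0),\ \omega(0,\varepsilon_n),\ \omega(\sigma_n/2,\varepsilon_n/2)\}.$$
Against an adversary who sees the sample, it is equivalent to $\omega(\sigma_n,2\varepsilon_n)$. Our estimators use neither the design density nor the error law, and no moment of the errors is required. We keep the symmetry assumption of [20]. Unlike [20], which allows mixing data, we suppose the clean observations to be independent.

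Several ideas are borrowed. The balance between variance and gross error sensitivity, and its solution by clipping, come from Huber and Hampel (see [14], [12], and Rieder [19]). Rescaled extremal problems and many-bump lower bounds come from [15] and [5]. Inverting local tests based on symmetry follows Dümbgen (see [7], [8]). A gap between oblivious and adaptive contamination was proved for mean testing by Canonne et al. (see [4]).

Section 2 sets up the model and the modulus. Section 3 determines how precisely a contaminated sample identifies the regression function. Section 4 gives a lower bound for estimators with a single smoothed influence function. Section 5 contains the main theorem, and section 6 an explicit example. All proofs not given in the text are in the appendix.

## 2 Functional analysis of contaminated regression

### 2.1 The model

Let $D=[0,1]^d$, $\beta,L>0$ and $\ell=\lceil\beta\rceil-1$. For a fixed norm on tensors of order $\ell$, put
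$$|m|_\beta=\sup_{x\ne x'}\frac{\|\nabla^\ell m(x)-\nabla^\ell m(x')\|}{|x-x'|^{\beta-\ell}},\qquad \Sigma=\{m\in C^\ell(\mathbb R^d):|m|_\beta\le L\}.$$
Given $0\le\varepsilon_n\to0$, define
$$h=\max\{\sigma_n^{2/(2\beta+d)},\ \varepsilon_n^{1/(\beta+d)}\},\qquad s_n=\frac{\sigma_n}{h^{\beta+d/2}},\qquad r_n=\frac{\varepsilon_n}{h^{\beta+d}},$$
so that $\max(s_n,r_n)=1$. The words *even* and *odd* always refer to the error variable $e$. We make three assumptions.

**(A1)**: A clean sample consists of $n$ independent copies of $(X,Y)$, where $Y=m(X)+\xi$, $m\in\Sigma$, and $(X,\xi)$ has an even density $p(x,e)$.

**(A2)**: $p_0(x,e)=f(x)g_x(e)$ is a fixed even reference density with design marginal $f$. On a neighborhood of $D$, $f$ is continuous and positive, and $x\mapsto\sqrt{g_x}$ is continuous into the Sobolev space $H^1(\mathbb R)$.

**(A3)**: $\int|p(x,e)-p_0(x,e)|\,de\le\eta_nf(x)$ for all $x$, where $\eta_n\to0$ and $\eta_n/h^\beta\to\infty$.

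- (A2) asks for finite Fisher information. It allows Gaussian, Laplace or Cauchy errors with a continuously varying positive scale.
- (A3) is a local minimax way of saying that $p$ is unknown apart from its symmetry. Our upper bounds hold in particular for $p=p_0$. Our lower bounds use the neighborhood.

We consider three models for the observed sample. In each, $(m,p)$ ranges over all pairs satisfying (A1) and (A3).

- Model $\mathsf C$: the sample is clean.
- Model $\mathsf H$ (Huber): the sample is i.i.d. from $(1-\varepsilon_n)P+\varepsilon_nQ$, where $P$ is the clean law and $Q$ is any law on $\mathbb R^d\times\mathbb R$.
- Model $\mathsf A$ (adversarial): the sample is any random sample that differs from a clean one in at most $n\varepsilon_n$ pairs.

Both $\mathsf H$ and $\mathsf A$ contain $\mathsf C$.

**Definition 1** *Fix $\alpha\in(0,1/2)$. The radius of an estimator $T$ in a model $\mathsf M$ is*
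$$R_n^{\mathsf M}(T)=\inf\Big\{\rho:\ \sup_{\mathsf M}\mathbb P\Big(\sup_{x\in D}|T(x)-m(x)|>\rho\Big)\le\alpha\Big\}.$$
*The minimax radius is $R_n^{\mathsf M}=\inf_TR_n^{\mathsf M}(T)$, the infimum being over all estimators.*

Outer probability is understood where needed. *With high probability* means with probability tending to one uniformly over the model.

### 2.2 The modulus

For $x\in D$, let $\Lambda_x=-g_x'/g_x$ be the score, and let $\nu_x$ be the measure $f(x)g_x(e)\,dt\,de$ on $\mathbb R^d\times\mathbb R$. The norms $\|\cdot\|_1$ and $\|\cdot\|_2$ refer to $\nu_x$, while $\|\cdot\|_\infty$ is the ordinary supremum.

**Definition 2** *A function $u\in\Sigma$ is $(s,r)$-admissible at $x$ if*
$$u(t)\Lambda_x(e)=w(t,e)+q(t,e),\qquad \|w\|_2\le s,\quad\|q\|_1\le r. \tag{1}$$
*We write $\omega_x(s,r)$ for the supremum of $u(0)$ over these functions, and $\omega=\sup_{x\in D}\omega_x$.*

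The product $u\Lambda_x$ is the first order change in the law of the data when $u$ is added to the regression function. The part $w$ can be mistaken for noise, and the part $q$ for outliers.

We fix a sequence $\psi_1,\psi_2,\dots$ of nonzero odd Borel functions of $(t,e)$, called *test functions*, with the following properties. Repetitions are allowed.

- $\psi_j$, $\partial_e\psi_j$ and $\partial_e^2\psi_j$ exist and are bounded, and $\psi_j=0$ for $|t|>j$.
- The sequence contains $1_I(t)\tanh e$ for every cube $I$ with rational vertices.
- Every continuous, odd, compactly supported function is a uniform limit of test functions whose $t$-supports stay bounded.

Write $[F]_k=\max(-k,\min(F,k))$.

**Lemma 1** *Suppose (A2).*

*(i) For $u\in\Sigma$, the following are equivalent:*

*(a) $u$ is $(s,r)$-admissible at $x$;*

*(b) $|\int u\,\partial_e\psi\,d\nu_x|\le s\|\psi\|_2+r\|\psi\|_\infty$ for every test function $\psi$;*

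*(c) (1) holds with $w=[u\Lambda_x]_k$ for some $k\in[0,\infty]$.*

*(ii) Each $\omega_x$ is concave. On $[0,\infty)^2$, $\omega$ is finite, continuous, nondecreasing, and positive outside the origin. The supremum over $(x,u)$ is attained, and*
$$\omega(\eta^{\beta+d/2}s,\ \eta^{\beta+d}r)=\eta^\beta\omega(s,r)\qquad(\eta>0). \tag{2}$$

*(iii) If $0\le\rho<\omega_x(s,r)$, there are $\gamma>0$ and a compactly supported $u$ with $u(0)>\rho$ which is $((1-\gamma)s,(1-\gamma)r)$-admissible at $x$. The functions $w,q$ can be taken odd, in $L^1\cap L^2$, and with bounded $t$-support.*

By (2) and monotonicity,
$$\omega(cs,cr)<\omega(s,r)\qquad\text{if }0\le c<1\text{ and }(s,r)\ne(0,0). \tag{3}$$

## 3 Identification of the regression function

A kernel M-estimator solves one local estimating equation. We shall keep all the functions that nearly solve many such equations.

Call *nodes* the points of $h\mathbb Z^d\cap D$. The node of $x\in D$ is $\bar x=h\lfloor x/h\rfloor$, taken coordinatewise. For $\mu\in\Sigma$, define the local empirical measure $\hat\nu_{\bar x,\mu}$ of the observed sample by
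$$\hat\nu_{\bar x,\mu}\varphi=\frac1{nh^d}\sum_{i=1}^n\varphi\Big(\frac{X_i-\bar x}h,\ Y_i-\mu(X_i)\Big).$$
Put $J=\lceil\log n\rceil$ and $\delta=(\log n)^{-1/4}$. Let $C_{\bar x}(s,r)$ be the set of $\mu\in\Sigma$ such that
$$|\hat\nu_{\bar x,\mu}\psi_j|<h^\beta\Big[(s+\delta)(\hat\nu_{\bar x,\mu}\psi_j^2)^{1/2}+(r+\delta)\|\psi_j\|_\infty\Big],\qquad j=1,\dots,J. \tag{4}$$

**Theorem 2** *(i) With high probability, at every node $\bar x$, the function $m$ belongs to*

- *$C_{\bar x}(s_n,0)$ in model $\mathsf C$;*
- *$C_{\bar x}(s_n,0)\cup C_{\bar x}(0,r_n)$ in model $\mathsf H$;*
- *$C_{\bar x}(s_n,2r_n)$ in model $\mathsf A$.*

*This part needs only (A1), and is uniform over all even densities $p$.*

*(ii) Suppose (A1)–(A3), and let $\gamma>0$. In each model, with high probability,*
$$|\mu_1(x)-\mu_2(x)|\le2h^\beta\Big[\omega\Big(\frac{\theta_1+\theta_2}2\Big)+\gamma\Big]$$
*for all $x\in D$, all $\theta_1,\theta_2\in\{(s_n,0),(0,r_n),(s_n,2r_n)\}$, and all $\mu_1\in C_{\bar x}(\theta_1)$, $\mu_2\in C_{\bar x}(\theta_2)$.*

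- The union in model $\mathsf H$ is the key point. Outliers can be numerous near only a few nodes. They are independent of the clean data, so the noise at those nodes is far below its maximum over $D$.

The next theorem is the converse.

**Theorem 3** *Suppose (A1)–(A3), and let $(s_n,r_n)\to(s,r)$ along a subsequence. If $s>0$, attach the budget $(s,0)$ to $\mathsf C$. If $r>0$, attach $(0,r)$ to $\mathsf H$ and $(s,2r)$ to $\mathsf A$. Let $\mathsf M_+,\mathsf M_-$ be two models, possibly equal, with attached budgets $\theta_+,\theta_-$. If estimators $T_n$ satisfy $R_n^{\mathsf M_\pm}(T_n)\le\rho_\pm h^\beta$ along the subsequence, then*
$$\rho_++\rho_-\ge2\,\omega\Big(\frac{\theta_++\theta_-}2\Big).$$

## 4 Limits of a single smoothed influence function

We call the contamination *critical* if
$$\varepsilon_n=\vartheta\,\sigma_n^{2(\beta+d)/(2\beta+d)}\qquad\text{for a fixed }\vartheta\in(0,\infty).$$
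Then $s_n=s$ and $r_n=r$ are positive constants. We call $p_0$ *homogeneous* if $f(x)$ and $g_x$ do not depend on $x$ near $D$. In this section we suppose both, and we drop the index $x$.

The following definition expresses the first order expansion behind [20] in rescaled variables, with the smoothing bias kept.

**Definition 3** *Let $\psi$ be odd with bounded $t$-support, and with $\psi$ and $\partial_e\psi$ bounded. Put $K(t)=f\int\partial_e\psi(t,e)g(e)\,de$. The estimators $T_n$ have smoothed influence function $\psi$ if*
$$T_n(x_n)=\int K(t)m_n(x_n+ht)\,dt+\hat\nu_{x_n,m_n}\psi+o_P(h^\beta) \tag{5}$$
*whenever $x_n\in D$, $m_n\in\Sigma$, and the sample is i.i.d. from a law within $O(h^{\beta+d})$ in total variation of the clean law given by $(m_n,p_0)$.*

Any constant multiple of the bandwidth $h$ can be absorbed in $\psi$.

**Theorem 4** *Suppose (A1)–(A3), with $p_0$ homogeneous and the contamination critical.*

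*(i) Let $W\ge0$ be a bounded, compactly supported kernel with $\int W>0$. Let $\Psi$ be a bounded, odd, nondecreasing score with two bounded derivatives and $\int\Psi'g>0$. The local polynomial M-estimator of degree $\ell$ with kernel $W$, score $\Psi$ and bandwidth $h$ has a smoothed influence function.*

*(ii) If $T_n$ has a smoothed influence function, then*
$$\liminf h^{-\beta}R_n^{\mathsf H}(T_n)\ \ge\ \max_{0\le\lambda\le1}\omega(\lambda s,(1-\lambda)r).$$

*(iii) If $\Lambda$ is essentially unbounded, this maximum is strictly larger than $\omega(s,0)$.*

- For $\beta\le1$, the estimator in (i) is the usual kernel M-estimator (see Härdle [13]).
- The bound in (ii) involves every $\lambda$. We now show that only $\lambda=0,\frac12,1$ constrain a general estimator.

## 5 Optimal robustification

### 5.1 The exact constants

Define two sets of candidate values,
$$E^{\mathsf H}(x)=\{\mu(x):\mu\in C_{\bar x}(s_n,0)\cup C_{\bar x}(0,r_n)\},\qquad E^{\mathsf A}(x)=\{\mu(x):\mu\in C_{\bar x}(s_n,2r_n)\}.$$
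Let $T_n^{\mathsf M}(x)=\frac12(\inf E^{\mathsf M}(x)+\sup E^{\mathsf M}(x))$, with value $0$ if the set is empty or unbounded. The inequalities (4) are strict, so the extrema can be taken over a countable subset of $\Sigma$ that is dense for locally uniform convergence. These estimators are therefore measurable. They use $\beta$, $L$ and $\varepsilon_n$, but not $p_0$, $\eta_n$ or $\alpha$.

**Theorem 5** *Suppose (A1)–(A3). For every $\beta>0$, $d\ge1$, $\alpha\in(0,1/2)$ and $\varepsilon_n\to0$,*
$$R_n^{\mathsf H}\sim\max\Big\{\omega(\sigma_n,0),\ \omega(0,\varepsilon_n),\ \omega\Big(\frac{\sigma_n}2,\frac{\varepsilon_n}2\Big)\Big\},\qquad R_n^{\mathsf A}\sim\omega(\sigma_n,2\varepsilon_n).$$
*Moreover, for $\mathsf M\in\{\mathsf H,\mathsf A\}$ and every $\gamma>0$, we have $\sup_D|T_n^{\mathsf M}-m|\le(1+\gamma)R_n^{\mathsf M}$ with high probability in model $\mathsf M$.*

- Both radii have the exact order $(\log n/n)^{\beta/(2\beta+d)}+\varepsilon_n^{\beta/(\beta+d)}$.
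- For $\varepsilon_n=0$ and Gaussian errors, the formula is the constant of [15], [5] and [2].
- By theorem 2(i), $[\inf E^{\mathsf M}(x),\sup E^{\mathsf M}(x)]$ is a confidence band whose coverage tends to one uniformly over all even densities $p$.

**Corollary 6** *Suppose (A1)–(A3) and critical contamination. There are constants $0<\vartheta_1\le\vartheta_2<\infty$ such that:*

*(i) $R_n^{\mathsf H}\sim\omega(\sigma_n,0)$ if and only if $\vartheta\le\vartheta_1$, and $R_n^{\mathsf H}\sim\omega(0,\varepsilon_n)$ if $\vartheta\ge\vartheta_2$.*

*(ii) $\lim R_n^{\mathsf A}/R_n^{\mathsf H}>1$ for every $\vartheta$.*

*(iii) Let $p_0$ be homogeneous and $\Lambda$ essentially unbounded. Then the third term of theorem 5 is strictly the largest on a nonempty open interval of values of $\vartheta$. For each $\vartheta\le\vartheta_1$ there is $c>0$ such that all estimators with a smoothed influence function satisfy $\liminf R_n^{\mathsf H}(T_n)/R_n^{\mathsf H}\ge1+c$.*

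- Up to the threshold $\vartheta_1$, protection against Huber's contamination is free. In the setting of (iii), no choice of kernel and score in theorem 4(i) obtains it for free.

### 5.2 The price of robustness

We can also describe exactly the trade-off between accuracy on clean and on contaminated data.

**Corollary 7** *Suppose (A1)–(A3) and critical contamination, and let $0\le\rho_0\le\rho_1$. There are estimators with*
$$\limsup h^{-\beta}R_n^{\mathsf C}(T_n)\le\rho_0\quad\text{and}\quad\limsup h^{-\beta}R_n^{\mathsf H}(T_n)\le\rho_1$$
*if and only if $\rho_0\ge\omega(s,0)$, $\rho_1\ge\omega(0,r)$ and $\rho_0+\rho_1\ge2\omega(s/2,r/2)$.*

## 6 Computational aspects

For $\beta\le1$, every $u\in\Sigma$ with $u(0)=a>0$ satisfies $|u(t)|\ge(a-L|t|^\beta)_+$. Multiplying $w$ and $q$ by the ratio of these two functions shows that the smaller one is admissible whenever $u$ is. By lemma 1(i), the modulus is then found by optimizing over two numbers, the height $a$ and the clipping level $k$.

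Take $d=\beta=1$ and a homogeneous $p_0$ with $g(e)=\frac12\exp(-|e|)$, so that $|\Lambda|=1$. Put $A_n=(L\log n/(fn))^{1/3}$ and write $\varepsilon_n=vfA_n^2/L$. For height $(k+y)A_n$ and clipping level $kA_n$,
$$\|w\|_2^2=(k^3+3yk^2)\sigma_n^2,\qquad\|q\|_1=y^2\varepsilon_n/v.$$
The sum $k+y$ increases with $y$ along each level curve of $k^3+3yk^2$. Hence
$$\omega(b\sigma_n,b'\varepsilon_n)=(k+\sqrt{b'v})A_n,\qquad\text{where }k\ge0\text{ solves }k^3+3\sqrt{b'v}\,k^2=b^2.$$
Comparing the three terms of theorem 5 gives
$$R_n^{\mathsf H}\sim A_n\ \text{ for }\ v\le2\big(\tfrac12+\sin\tfrac\pi{18}\big)^2\approx0.908,\qquad R_n^{\mathsf H}\sim\sqrt v\,A_n\ \text{ for }\ v\ge\Big(\frac{1+\sqrt2}2\Big)^{2/3}\approx1.134.$$
The third term dominates in between. The table lists some limits of $R_n^{\mathsf M}/A_n$.

| model | $v=0.5$ | $v=1$ | $v=2$ |
|---|---|---|---|
| Huber | 1 | 1.027 | 1.414 |
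| adversarial | 1.532 | 1.875 | 2.395 |

The estimators of section 5 are defined by feasibility problems that need not be convex. We do not claim an efficient algorithm for them.

## 7 Conclusion

For independent data with symmetric errors, we have replaced the qualitative criterion of bounded influence by the exact uniform error under contamination. Influence functions remain the basic tool, since they give the dual description of the modulus. Under Huber's contamination, however, one of them may not suffice. Dependent data, boundary points and unknown smoothness are not treated here.

## A Proofs

The letter $C$ without subscript denotes constants that do not depend on $n$, $m$, $p$ or the contamination. Put $z=\sqrt n\,\sigma_n$ and $N=nh^{\beta+d}$. For large $n$ we have $h\ge n^{-1/(2\beta+d)}$, and therefore
$$h^{-d}\le e^{z^2/2},\qquad nh^d\ge N\ge n^{\beta/(2\beta+d)},\qquad nh^{2\beta+d}=z^2/s_n^2. \tag{6}$$

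### A.1 Proof of lemma 1

(i) Clearly (c) implies (a). Put $F=u\Lambda_x$. Integration by parts gives $\int u\,\partial_e\psi\,d\nu_x=\int\psi F\,d\nu_x$, so (a) implies (b) by Hölder's inequality.

Assume (b). The functions $F_R=F1_{|t|\le R}$ lie in $L^1\cap L^2$. A bounded odd Borel function $\psi$ with bounded $t$-support is an $L^2$ limit of continuous, odd, compactly supported functions that are bounded by $\|\psi\|_\infty$ and have a common bounded $t$-support. Hence
$$\Big|\int\psi F\,d\nu_x\Big|\le s\|\psi\|_2+r\|\psi\|_\infty$$
for all such $\psi$.

If $\|F\|_2\le s$, take $k=\infty$. If $s=0$, the choice $\psi=\operatorname{sign}F_R$ gives $\|F\|_1\le r$, and we take $k=0$. Otherwise, for large $R$ there is $k_R\in(0,\infty)$, nonincreasing in $R$, such that $\psi=[F_R]_{k_R}$ has $\|\psi\|_2=s$. Then
$$s^2+k_R\|F_R-\psi\|_1=\int\psi F\,d\nu_x\le s^2+rk_R .$$
Thus $\|F_R-\psi\|_1\le r$, and Fatou's lemma gives (c) with $k=\lim k_R$.

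(ii) Concavity and monotonicity follow from the definition. Small multiples of a smooth bump give positivity. The map $u\mapsto\eta^\beta u(\cdot/\eta)$ preserves $\Sigma$ and gives (2).

By (A2), $\int|\Lambda_x|g_x=\|g_x'\|_{L^1(\mathbb R)}$ is continuous and positive on $D$. So (1) bounds the integral of $|u|$ over every unit ball by $C(s+r)$. On such a ball, $u$ is within a constant of its Taylor polynomial at the center. By equivalence of norms on polynomials, $u$ and its derivatives up to order $\ell$ are bounded on $\mathbb R^d$ by $C(1+s+r)$. In particular $\omega$ is finite.

Let $u_i$ be $(s_i,r_i)$-admissible at $x_i$, with $(x_i,s_i,r_i)\to(x,s,r)$. By the Arzelà–Ascoli theorem, a subsequence converges locally uniformly to some $u\in\Sigma$. Condition (b) passes to the limit, so $u$ is $(s,r)$-admissible at $x$. This proves attainment and upper semicontinuity. Lower semicontinuity follows from monotonicity and from $\omega(cs,cr)\ge c\,\omega(s,r)$ for $c\le1$.

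(iii) Take an admissible $u$ with $u(0)>\rho$, with the odd decomposition (c). Let $\chi$ be smooth and compactly supported, with $0\le\chi\le1=\chi(0)$. Leibniz's rule and the bounds above give $|\chi(\cdot/R)u|_\beta\le L+O(R^{-(\beta-\ell)})$. Multiply $u$, $w$ and $q$ by $(1-\gamma)\chi(t/R)$, with $\gamma$ small and then $R$ large. The new $w$ and $q=u\Lambda_x-w$ are square integrable and live on a set of finite measure, so they are integrable too. ∎

### A.2 Proof of theorem 2(i)

For a node and a test function $\psi$, let $S=nh^d\hat\nu_{\bar x,m}\psi$ and $V=nh^d\hat\nu_{\bar x,m}\psi^2$. For $\mu=m$, (4) reads
$$|S|<(s+\delta)\frac z{s_n}\sqrt V+(r+\delta)N\|\psi\|_\infty. \tag{7}$$

Let $S^0,V^0$ be the same sums over a fixed set of clean observations. Given the $(X_i,|\xi_i|)$, the signs of the errors are independent and uniform. Since $\psi$ is odd, Hoeffding's inequality gives
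$$\mathbb P(|S^0|>y\sqrt{V^0})\le2e^{-y^2/2}. \tag{8}$$
By (6), outside an event of probability at most $CJe^{-\delta z^2}\to0$,
$$|S^0|\le(1+\delta)z\sqrt{V^0}\quad\text{for all nodes and for }\psi_1,\dots,\psi_J. \tag{9}$$
As $1+\delta\le(s_n+\delta)/s_n$, this settles model $\mathsf C$.

In model $\mathsf A$, apply (9) to the original sample. We have $|S-S^0|\le2n\varepsilon_n\|\psi\|_\infty$ and $V^0\le V+n\varepsilon_n\|\psi\|_\infty^2$. Also $n\varepsilon_n=r_nN$, and $2z\sqrt{n\varepsilon_n}<\delta N$ for large $n$ by (6). This gives (7) with $(s,r)=(s_n,2r_n)$.

In model $\mathsf H$, generate the sample by replacing each clean pair, independently with probability $\varepsilon_n$, by a draw from $Q$. By Chebyshev's inequality, there are fewer than $(r_n+\delta)N$ outliers, except with probability at most $1/(\delta^2N)\to0$. Condition on their indices and values, and let $S^0,V^0$ refer to the remaining observations. Then $V^0\le V$.

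Call a node *heavy* if at least $\delta N$ outliers have their regressor within distance $Jh$ of it. At any other node, (9) gives (7) with $(s,r)=(s_n,0)$.

Each outlier is counted at no more than $(2J+1)^d$ nodes. There are therefore at most $2(2J+1)^d/\delta$ heavy nodes, and the conditioning has fixed them. By (8), $|S^0|\le\delta z\sqrt{V^0}$ at all heavy nodes and for all $J$ test functions, except with probability at most
$$CJ^{d+1}\delta^{-1}e^{-\delta^2z^2/2}.$$
This tends to zero because $\delta^2z^2$ is of order $\sqrt{\log n}$. Hence (7) holds at the heavy nodes with $(s,r)=(0,r_n)$. ∎

### A.3 Proof of theorem 2(ii)

Since $\omega$ is continuous, we may argue along subsequences on which $(s_n,r_n)$ converges. All $o_P$ terms below are uniform over the nodes and the model.

**Step 1: a law of large numbers.** For a fixed bounded Borel function $\varphi$ with bounded $t$-support,
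$$\hat\nu_{\bar x,m}\varphi=\int\varphi\,d\nu_{\bar x}+o_P(1). \tag{10}$$
Indeed, for a clean sample, the expectation differs from the integral by $o(1)$, by (A2) and (A3). Bernstein's inequality bounds the probability of a fixed deviation by $2\exp(-nh^d/C)$, which permits a union bound over the nodes. In the other models, at most $2N$ pairs are changed with high probability. This changes the left side of (10) by $O(h^\beta)$.

**Step 2: localization.** All the sets considered lie in $C_{\bar x}(1,2)$. With high probability, this set also contains $m$, by part (i). For $\mu\in C_{\bar x}(1,2)$, put
$$v(t)=h^{-\beta}(m-\mu)(\bar x+ht),\qquad\text{so that }|v|_\beta\le2L.$$

Fix a rational cube $I$ and take $\psi=1_I\tanh$, which is among the first $J$ test functions for large $n$. By (4) and (10), with high probability,
$$|\hat\nu_{\bar x,\mu}\psi-\hat\nu_{\bar x,m}\psi|\le Ch^\beta$$
for all such $\mu$. Suppose $v\ge H$ on $I$, where $H>0$ is a constant and $Hh^\beta\le1$. By monotonicity and (10),
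$$\hat\nu_{\bar x,\mu}\psi-\hat\nu_{\bar x,m}\psi\ge Hh^\beta\,\hat\nu_{\bar x,m}\big[1_I\cosh^{-2}(|e|+1)\big]\ge Hh^\beta/C .$$
This is impossible for large $H$, and so is $v\le-H$ on $I$. By continuity, $I$ contains a point where $|v|\le H$.

Partition $[0,1]^d$ into finitely many rational cubes, so small that every polynomial of degree at most $\ell$ oscillates on each by at most half its supremum norm on $[0,1]^d$. Let $\pi$ be the Taylor polynomial of $v$ at $0$, so that $|v-\pi|\le C|t|^\beta$. Applying the last paragraph to the cube where $|\pi|$ is largest gives $\sup_{[0,1]^d}|\pi|\le C+\frac12\sup_{[0,1]^d}|\pi|$. Thus, with high probability, all the functions $v$ lie in
$$\mathcal V=\{v:|v|_\beta\le2L,\ |v(t)|\le C(1+|t|)^\beta\}.$$
This set is compact for locally uniform convergence.

**Step 3: linearization.** Fix a test function $\psi$. Taylor's formula in $e$ and (10) give, uniformly over $v\in\mathcal V$,
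$$\hat\nu_{\bar x,\mu}\psi=\hat\nu_{\bar x,m}\psi+h^\beta\int v\,\partial_e\psi\,d\nu_{\bar x}+o_P(h^\beta),\qquad\hat\nu_{\bar x,\mu}\psi^2=\|\psi\|_2^2+o_P(1).$$
The uniformity follows by applying (10) to $v\,\partial_e\psi$ for $v$ in a finite uniform net of $\mathcal V$ on the $t$-support of $\psi$.

Let $(\bar s,\bar r)=\lim(\theta_1+\theta_2)/2$. Subtract the expansions for $\mu_1$ and $\mu_2$ and use (4). The function $u(t)=(\mu_1-\mu_2)(\bar x+ht)/(2h^\beta)$ lies in $\Sigma\cap\mathcal V$ and satisfies
$$\Big|\int u\,\partial_e\psi\,d\nu_{\bar x}\Big|\le\bar s\|\psi\|_2+\bar r\|\psi\|_\infty+o_P(1). \tag{11}$$

**Step 4: compactness.** There is an integer $j$ with the following property. If $x'\in D$, and $u\in\Sigma\cap\mathcal V$ satisfies the inequalities (b) of lemma 1 for $(x',\bar s,\bar r)$ and $\psi_1,\dots,\psi_j$ up to an error $1/j$, then
$$\sup_{[0,1]^d}|u|\le\omega(\bar s,\bar r)+\gamma/2 .$$
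Otherwise, a limit of counterexamples would be admissible by lemma 1, and would exceed $\omega(\bar s,\bar r)$ in absolute value somewhere. This is impossible, since admissibility is preserved by translation and by change of sign.

Applying (11) to these $j$ test functions finishes the proof. ∎

### A.4 Two ways of hiding an odd perturbation

Let $P$ be a clean law given by $(m,p)$. For an odd function $a(x,e)$ with $|a|\le1$, let $P^a$ be the law under which $(X,Y-m(X))$ has density $(1+a)p$.

**Lemma 8** *(a) Let $a_1,\dots,a_M$ be such functions, with disjoint $x$-supports. All these objects may depend on $n$. Suppose that $M\to\infty$ and that, for a fixed $\gamma>0$,*
$$\max_jn\int a_j^2\,dP\le(2-\gamma)\log M,\qquad\max_jn\int a_j^4\,dP=o(\log M).$$
*Then the total variation distance between $M^{-1}\sum_j(P^{a_j})^{\otimes n}$ and $P^{\otimes n}$ tends to zero.*

*(b) If $\varepsilon'=\int|a|\,dP\le\varepsilon<1$, then $P^a=(1-\varepsilon)P'+\varepsilon Q$ for some law $Q$. Here $P'$ is the clean law given by $m$ and the even density $(1-|a|)p/(1-\varepsilon')$.*

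*Proof.* Part (b) follows from $P^a\ge(1-\varepsilon')P'\ge(1-\varepsilon)P'$.

For (a), put $Z_j=\prod_i(1+a_j(X_i,\xi_i))$. Under $P^{\otimes n}$, given all the $(X_i,|\xi_i|)$, the $Z_j$ depend on disjoint sets of signs. They are thus conditionally independent with mean one.

The inequality of von Bahr and Esseen (see [1]) states that $E|\sum U_j|^\kappa\le2\sum E|U_j|^\kappa$ for independent centered variables and $1\le\kappa\le2$. Applied conditionally, it gives
$$E\Big|\frac1M\sum_jZ_j-1\Big|^\kappa\le4M^{1-\kappa}\max_jEZ_j^\kappa .$$
For $1<\kappa<2$, the binomial coefficients $\binom\kappa{2i}$ are positive and sum to $2^{\kappa-1}$. Hence, for $|a|\le1$,
$$\tfrac12[(1+a)^\kappa+(1-a)^\kappa]\le1+\tfrac12\kappa(\kappa-1)a^2+a^4 .$$
It follows that $EZ_j^\kappa\le M^{\kappa(\kappa-1)(1-\gamma/2)+o(1)}$. It remains to choose $\kappa>1$ with $\kappa(1-\gamma/2)<1$. ∎

### A.5 Proof of theorem 3

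Write $\theta_\pm=(s_\pm,r_\pm)$, and let $(\bar s,\bar r)$ be their average. Suppose that $\rho_++\rho_-<2\omega_{x_0}(\bar s,\bar r)$ for some $x_0\in D$. After a slight increase of $\rho_\pm$, the error exceeds $\rho_\pm h^\beta$ with probability at most $\alpha$ throughout $\mathsf M_\pm$.

Take $u,w,q$ from lemma 1(iii), with $2u(0)>\rho_++\rho_-$ and with $t$-supports inside an open ball $B$ centered at $0$. The norms and $\Lambda$ now refer to $x_0$.

**Step 1: sharing the perturbation.** Put $F_\pm=(s_\pm/\bar s)w+(r_\pm/\bar r)q$, omitting a term if its denominator is zero. Then $F_++F_-=2u\Lambda$. Approximate $u\Lambda-F_+$ in $L^2$ by a continuous odd function $c$ with compact support in $B\times\mathbb R$. The functions
$$b_\iota=c-\iota u\Lambda,\qquad\iota=\pm1,$$
are then as close as we wish to $-\iota F_\iota$, in both $L^1$ and $L^2$. By the slack in lemma 1(iii), we can arrange that:

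- if $\mathsf M_\iota=\mathsf C$, then $\|b_\iota\|_2<s$;
- if $\mathsf M_\iota=\mathsf H$, then $\|b_\iota\|_1<r$;
- if $\mathsf M_\iota=\mathsf A$, then $\|b_\iota-\tilde w_\iota\|_1<2r$, where $\tilde w_\iota$ is bounded, odd and zero outside $B\times\mathbb R$, and either $\|\tilde w_\iota\|_2<s$ or $\tilde w_\iota=0$.

In the last case, $\tilde w_\iota$ is obtained by clipping the $w$-part of $-\iota F_\iota$ at a high level.

**Step 2: the hypotheses.** Put $l=\log(1/h)$. In a cube of side $1/l$ that lies in $D$ and contains $x_0$, take a grid $x_1,\dots,x_M$ of mesh $hl$. Then $\log M\sim d\log(1/h)$, so
$$2\log M\sim z^2\quad\text{if }s>0. \tag{12}$$
For large $n$, the cells $x_j+hB$ are disjoint. For $\tau\in\{\pm1\}^M$, let
$$m_\tau(x)=h^\beta\sum_j\tau_j\,u\Big(\frac{x-x_j}h\Big).$$
This function belongs to $\Sigma$ for large $n$. Indeed, only pairs of points in different cells need checking. Their distance is at least $hl/2$, whereas $\nabla^\ell m_\tau=O(h^{\beta-\ell})$.

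For $x=x_j+ht$ in cell $j$, put
$$p_j^*(x,y)=p_0(x,y)\,(1+h^\beta c(t,y)).$$
Since $c$ is odd, the integral of $p_j^*$ in $y$ is $f(x)$. On this cell, define an even function $p_\tau$ and an odd function $a_{\tau,j}$ by
$$p_j^*(x,m_\tau(x)+e)=p_\tau(x,e)\,(1+a_{\tau,j}(x,e)),$$
with $a_{\tau,j}=0$ where $p_\tau=0$. Set $p_\tau=p_0$ outside the cells, and $a_{\tau,j}=0$ outside cell $j$. Then $p_\tau$ is a probability density and $|a_{\tau,j}|\le1$. As $c$ and $\|g_x'\|_{L^1(\mathbb R)}$ are bounded,
$$\int\big(|p_\tau-p_0|+|a_{\tau,j}|p_\tau\big)\,de\le Ch^\beta f(x). \tag{13}$$
So $p_\tau$ satisfies (A3) for large $n$.

Let $P_\tau$ be the clean law given by $(m_\tau,p_\tau)$, and put $G_{\tau,j}=P_\tau^{a_{\tau,j}}$. The density of $G_{\tau,j}$ on cell $j$ is $p_j^*$. Therefore **$G_{\tau,j}$ does not depend on $\tau_j$.**

**Step 3: the size of $a=a_{\tau,j}$.** Let $\tau_j=\iota$ and $y_0=\iota h^\beta u(t)$. Put $\phi=\sqrt{p_0(x_j+ht,\cdot)}$ and $\phi_0=\sqrt{p_0(x_0,\cdot)}$. The square roots of $p_j^*(x,y_0\pm e)$ are
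$$\Phi_\pm(t,e)=\phi(e\pm y_0)\sqrt{1\pm h^\beta c(t,e\pm y_0)} .$$
By (A2), $\phi\to\phi_0$ in $H^1$, uniformly in $j$ and $t\in B$. Moreover $2\phi_0'=-\Lambda\phi_0$ and
$$\phi(e+y_0)-\phi(e-y_0)=\int_{-y_0}^{y_0}\phi'(e+y)\,dy.$$
By continuity of translations in $L^2$, we obtain, uniformly in $j$,
$$\Phi_\pm\to\phi_0,\qquad h^{-\beta}(\Phi_+-\Phi_-)\to b_\iota\phi_0\qquad\text{in }L^2(B\times\mathbb R,\,dt\,de).$$

Now $p_\tau=(\Phi_+^2+\Phi_-^2)/2$ and
$$a\sqrt{p_\tau}=(\Phi_+-\Phi_-)\,\frac{\Phi_++\Phi_-}{2\sqrt{p_\tau}} .$$
The last factor lies in $[0,1]$ and tends to one in $\nu_{x_0}$-measure. Thus $h^{-\beta}a\sqrt{p_\tau}\to b_\iota\phi_0$ and $\sqrt{p_\tau}\to\phi_0$ in $L^2$, while $a\to0$ in $\nu_{x_0}$-measure. Since $|a|\le1$, it follows that
$$\int a^2\,dP_\tau=h^{2\beta+d}(\|b_\iota\|_2^2+o(1)),\qquad\int a^4\,dP_\tau=o(h^{2\beta+d}). \tag{14}$$
Let $\tilde w$ be bounded and zero outside $B\times\mathbb R$, and put $a'_j=h^\beta\tilde w((x-x_j)/h,e)$. The same convergences give
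$$\int|a-a'_j|\,dP_\tau=h^{\beta+d}(\|b_\iota-\tilde w\|_1+o(1)). \tag{15}$$
They also give (14) for $a_j'$, with $\tilde w$ in place of $b_\iota$.

**Step 4: each model imitates the laws $G_{\tau,j}$.** Fix $\iota$, and fix $\tau$ with at least $M/3$ coordinates equal to $\iota$. Let $\bar G$ be the average of $G_{\tau,j}^{\otimes n}$ over these coordinates $j$. We claim that, uniformly in $\tau$,
$$\bar G\Big(\max_i|T_n(x_i)-m_\tau(x_i)|>\rho_\iota h^\beta\Big)\le\alpha+o(1). \tag{16}$$

If $\mathsf M_\iota=\mathsf C$, then (6), (12) and (14) verify the conditions of lemma 8(a). So $\bar G$ is within $o(1)$ of the clean law $P_\tau^{\otimes n}$.

If $\mathsf M_\iota=\mathsf H$, then (15) with $\tilde w=0$ gives $\int|a|\,dP_\tau\le\varepsilon_n$ for large $n$. By lemma 8(b), each $G_{\tau,j}$ is a contamination of a clean law with regression function $m_\tau$. By (13), the density of that clean law satisfies (A3).

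If $\mathsf M_\iota=\mathsf A$, take $\tilde w=\tilde w_\iota$, and let $\bar G'$ be the corresponding average of $(P_\tau^{a_j'})^{\otimes n}$. It equals $P_\tau^{\otimes n}$ if $\tilde w=0$, and is otherwise within $o(1)$ of it by lemma 8(a). By (15), the total variation distance between $P_\tau^{a_j'}$ and $G_{\tau,j}$ is at most $(1-\gamma)\varepsilon_n$ for some fixed $\gamma>0$.

Draw $j$ at random and couple these two laws maximally, observation by observation. Since $n\varepsilon_n\to\infty$, the resulting samples, whose laws are $\bar G'$ and $\bar G$, differ in at most $n\varepsilon_n$ places with probability tending to one. Let the adversary apply to the clean sample the conditional law of the second sample given the first, and do nothing if the budget would be exceeded. The observed sample then has a law within $o(1)$ of $\bar G$. This proves (16) in all three cases.

**Step 5: conclusion.** Draw $j$ uniformly, draw independent uniform signs $\tau_i$ for $i\ne j$, and draw the sample from $G_{\tau,j}^{\otimes n}$. By step 2, this experiment is the same whichever value $\iota$ we assign to $\tau_j$.

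With $\tau_j=\iota$, the index $j$ is uniform on $\{i:\tau_i=\iota\}$ given $\tau$. This set has at least $M/3$ elements with probability tending to one. Hence (16) gives
$$\mathbb P\big(|T_n(x_j)-\iota h^\beta u(0)|>\rho_\iota h^\beta\big)\le\alpha+o(1),\qquad\iota=\pm1.$$
Since $2u(0)>\rho_++\rho_-$, one of these two events always occurs. Thus $1\le2\alpha+o(1)$, a contradiction. ∎

### A.6 Proof of theorem 4

(i) Let $U(t)$ be the vector of monomials of degree at most $\ell$. Write $m_n(x_n+ht)=\pi(t)+h^\beta v(t)$, where $\pi$ is the Taylor polynomial and $v$ is uniformly bounded on the support of $W$. Parametrize the fitted polynomial as $\pi+h^\beta\zeta^\top U$, and put $\hat\nu=\hat\nu_{x_n,m_n}$. The estimating function is
$$\Gamma_n(\zeta)=h^{-\beta}\hat\nu\big[WU\,\Psi(e+h^\beta(v-\zeta^\top U))\big].$$
It is minus the gradient of a convex function. Under the laws of definition 3, Taylor's formula and Chebyshev's inequality give, uniformly on bounded sets,
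$$\Gamma_n(\zeta)=h^{-\beta}\hat\nu[WU\Psi]+\int WUv\Psi'\,d\nu-A\zeta+o_P(1),\qquad A=\int WUU^\top\Psi'\,d\nu .$$
The matrix $A$ is positive definite. The first term has mean $O(1)$, by symmetry and the total variation bound, and its variance tends to zero by (6).

Therefore $\zeta^\top\Gamma_n(\zeta)<0$ on a large fixed sphere, with probability arbitrarily close to one. By convexity, zeros of $\Gamma_n$ then exist and all lie inside that sphere. Solving the expansion gives
$$T_n(x_n)=\pi(0)+h^\beta\int Kv+\hat\nu\psi+o_P(h^\beta),\qquad\psi(t,e)=U(0)^\top A^{-1}U(t)W(t)\Psi(e).$$
As $\int KU=U(0)$, we have $\pi(0)=\int K\pi$. This is (5).

(ii) By continuity, it suffices to treat $0<\lambda<1$. Let $0\le\rho<\omega(\lambda s,(1-\lambda)r)$, and take $u,w,q$ from lemma 1(iii). Define the affine functional
$$\Delta(\varphi)=u(0)-\int\psi\,(u\Lambda-\varphi)\,d\nu.$$
We have $\lambda\Delta(w/\lambda)+(1-\lambda)\Delta(q/(1-\lambda))=u(0)>\rho$. Clipping one of these two arguments at a high level gives a bounded odd $\varphi$ with bounded $t$-support such that $\Delta(\varphi)>\rho$, and either $\|\varphi\|_2<s$ or $\|\varphi\|_1<r$.

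Use the grid of A.5. Let $P$ be the clean law given by $p_0$ and $m=m_{(1,\dots,1)}$, and put $a_j=-h^\beta\varphi((x-x_j)/h,e)$. The expansion (5) applies under $P^{a_j}$. There $\hat\nu_{x_j,m}\psi$ has mean $-h^\beta\int\psi\varphi\,d\nu$ and variance $o(h^{2\beta})$. Also $\int K(t)m(x_j+ht)\,dt=h^\beta\int\psi u\Lambda\,d\nu$ for large $n$. Hence, uniformly in $j$,
$$m(x_j)-T_n(x_j)=h^\beta\Delta(\varphi)+o_P(h^\beta)\quad\text{under }(P^{a_j})^{\otimes n}.$$
Under each of these laws, $\max_i|T_n(x_i)-m(x_i)|$ exceeds $\rho h^\beta$ with probability tending to one.

If $\|\varphi\|_1<r$, these laws belong to $\mathsf H$ by lemma 8(b). If $\|\varphi\|_2<s$, their average is within $o(1)$ of $P^{\otimes n}$ by lemma 8(a) and (12). In both cases $R_n^{\mathsf H}(T_n)\ge\rho h^\beta$ for large $n$.

(iii) Let $u$ attain $\omega(s,0)$, and put $F=u\Lambda$ and $y_k=\|F-[F]_k\|_1$. As $F$ is essentially unbounded, $0<y_k\le s^2/k$. Moreover $\|[F]_k\|_2^2\le s^2-2ky_k$, so that $\|[F]_k\|_2\le s-ky_k/s$.

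Take $k>2s^2/r$ and $1-\lambda=2y_k/r$. Then $\|[F]_k\|_2<\lambda s$ and $y_k<(1-\lambda)r$. By (3), $\omega(\lambda s,(1-\lambda)r)>u(0)=\omega(s,0)$. ∎

### A.7 Proof of theorem 5

By (2), the two proposed equivalents equal $h^\beta$ times
$$c_n^{\mathsf H}=\max\{\omega(s_n,0),\omega(0,r_n),\omega(s_n/2,r_n/2)\}\quad\text{and}\quad c_n^{\mathsf A}=\omega(s_n,2r_n).$$
These numbers are bounded away from zero and infinity.

By theorem 2, with high probability and for all $x\in D$, the set $E^{\mathsf M}(x)$ contains $m(x)$ and has diameter at most $2h^\beta(c_n^{\mathsf M}+\gamma)$. Its midpoint is therefore within $h^\beta(c_n^{\mathsf M}+\gamma)$ of $m(x)$. This proves the upper bounds.

For the lower bounds, it suffices to consider subsequences on which $(s_n,r_n)\to(s,r)$. Recall that $\mathsf C$ is contained in both models.

In model $\mathsf H$ with $s,r>0$, theorem 3 applied to the pairs $(\mathsf C,\mathsf C)$, $(\mathsf H,\mathsf H)$ and $(\mathsf C,\mathsf H)$ gives the three terms. If $r=0$, the first term is the largest and the first pair suffices. If $s=0$, the second pair suffices.

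In model $\mathsf A$, use $(\mathsf A,\mathsf A)$ if $r>0$, and $(\mathsf C,\mathsf C)$ if $r=0$. The continuity of $\omega$ completes the proof. ∎

### A.8 Proof of corollary 6

By theorem 5 and (2), after division by $\sigma_n^{2\beta/(2\beta+d)}$ the two radii converge to
$$c^{\mathsf H}(\vartheta)=\max\{\omega(1,0),\omega(0,\vartheta),\omega(1/2,\vartheta/2)\},\qquad c^{\mathsf A}(\vartheta)=\omega(1,2\vartheta).$$

(i) The function $c^{\mathsf H}$ is continuous, nondecreasing and unbounded. It equals $\omega(1,0)$ near zero, by (3). This gives $\vartheta_1$. As $\vartheta\to\infty$, (2) and continuity give
$$\frac{\omega(1/2,\vartheta/2)}{\omega(0,\vartheta)}\to\frac{\omega(0,1/2)}{\omega(0,1)}<1,$$
which gives $\vartheta_2$.

(ii) By (3), $c^{\mathsf A}$ exceeds $\omega(1/2,\vartheta)$, and hence the last two terms of $c^{\mathsf H}$. Let $(x,u)$ attain $\omega(1,0)$. Move a small multiple of $u\Lambda_x1_{|t|\le1}$ from $w$ to $q$. Then $\|w\|_2<1$ and $\|q\|_1<2\vartheta$, and (3) gives $c^{\mathsf A}>\omega(1,0)$.

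(iii) Choose $\vartheta_0$ with $\omega(0,\vartheta_0)=\omega(1,0)$. The concave function $\lambda\mapsto\omega(\lambda,(1-\lambda)\vartheta_0)$ takes equal values at $0$ and $1$. It is not constant, by theorem 4(iii) and (2). It is therefore strictly larger at $1/2$, and this persists for $\vartheta$ near $\vartheta_0$. The last assertion follows from (i) and theorem 4(ii)–(iii). ∎

### A.9 Proof of corollary 7

Necessity follows from theorem 3, applied to the same three pairs as in A.7.

For sufficiency, enlarge the set $\{\mu(x):\mu\in C_{\bar x}(s,0)\}$ by $(\rho_1-\rho_0)h^\beta$ in both directions, and take its union with $\{\mu(x):\mu\in C_{\bar x}(0,r)\}$. Let $T_n(x)$ be the midpoint of the extrema of this union. By theorem 2(ii), with high probability its diameter is at most
$$h^\beta\max\{2\omega(s,0)+2(\rho_1-\rho_0),\ 2\omega(0,r),\ 2\omega(s/2,r/2)+\rho_1-\rho_0\}+2\gamma h^\beta\le2(\rho_1+\gamma)h^\beta .$$

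We now apply theorem 2(i). In model $\mathsf H$, the union contains $m(x)$, so the error is at most $(\rho_1+\gamma)h^\beta$. In model $\mathsf C$, it contains both points $m(x)\pm(\rho_1-\rho_0)h^\beta$, so the error is at most $(\rho_0+\gamma)h^\beta$. ∎
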